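\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hf}{\widehat{f}}

\begin{document}

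\begin{center}
\LARGE The Glivenko--Cantelli Problem under Strong Mixing:\\
Bracketing is Necessary and Sufficient
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Uniform convergence of empirical risks is studied for dependent observations with a given marginal distribution $\mu$. It is shown that a bounded countable class obeys the uniform law of large numbers for all strongly ($\alpha$-) mixing processes if and only if its $L_1(\mu)$ bracketing numbers are finite. More precisely, the largest possible limit of the uniform error equals an explicit bracketing gap. This value is attained at every positive mixing rate and, for atomless $\mu$, by reversible Markov chains with spectral gap arbitrarily close to one. A criterion for the consistency of empirical risk minimization follows. For possibly non-stationary data whose partial sums have linearly growing variances, a ridge-penalized version of the gap gives the worst-case error up to a universal constant, for every class, distribution and sample size. For half-spaces in the $d$-dimensional cube the resulting rate is $n^{-1/(d+1)}$.
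\end{abstract}

\textit{Keywords:} Bracketing, consistency, empirical risk minimization, Glivenko--Cantelli class, Markov chain, maximal correlation, statistical learning, strong mixing

\section{Introduction}

Training data recorded by a sensor, produced by a simulation or collected along the trajectory of a system are rarely independent. A common way to model such data is to assume strong mixing, also called $\alpha$-mixing. It is the weakest of the classical mixing conditions, and it holds for every stationary Markov chain with an absolute spectral gap. It gives the law of large numbers for the loss of each single hypothesis. A learner chooses its hypothesis after seeing the data, however, and therefore needs that law to hold uniformly over a class.

For independent observations with law $\mu$, the classes with this property were characterized in \cite{VC1981} and \cite{Talagrand1987}. The same classes work for all absolutely regular ($\beta$-mixing) processes with marginal $\mu$, see \cite{NobelDembo1993}. The question of what happens under strong mixing goes back to \cite{Yu1994}, see also \cite{KV2002,Vidyasagar2003}. The available results give sufficient conditions in terms of brackets or covering numbers, e.g.\ \cite{AndrewsPollard1994,SteinwartChristmann2009,CoulibalySangare2025}. The basic one is the condition of \cite{Blum1955,DeHardt1971} that all bracketing numbers be finite. It makes no use of mixing, as it suffices for every ergodic process, and it is not necessary for independent data. One might thus expect that fast mixing allows for a weaker condition.

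The main result of this paper is that it does not. For every class and every marginal distribution, finite bracketing is necessary for the uniform law under strong mixing, at whatever positive rate the mixing coefficients decay. We also determine the exact size of the error that remains when the condition fails.

The closest earlier results concern ergodic processes. In \cite{AdamsNobel2010,AdamsNobel2012} it is shown that Vapnik--Chervonenkis classes have finite bracketing numbers and obey the uniform law under ergodic sampling. By \cite{vanHandel2013}, a class obeys the i.i.d.\ uniform law for \emph{all} distributions if and only if it has finite bracketing numbers for \emph{all} distributions. For a single distribution these two properties differ, and \cite{Nobel1995,AdamsNobel2013} construct particular classes for which the i.i.d.\ law does not extend to some ergodic process. The criteria of \cite{PeskirWeber1994} apply to one given stationary process and involve its joint law. To our knowledge, no necessary and sufficient condition on the class has been given under strong mixing.

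Our approach is the following. If bracketing fails, an observation can be split into infinitely many independent coordinates, each having a certain proportion of values on which some member of the class is atypically large. We let the coordinates evolve independently, and allow each of them to keep its value for a while with tiny probability. Maximal correlations do not accumulate over independent components, so the process mixes as fast as desired. Probabilities do accumulate, so some coordinate is frozen throughout the sample.

A second group of results concerns rates. Many analyses of learning from dependent data use mixing only to bound second moments of partial sums. We identify the best uniform bound that such an assumption can give, in terms of brackets computed by a network with one shared hidden layer and ridge-penalized output weights.

Section~\ref{Sec:Setup} states the problem and defines both kinds of brackets. Section~\ref{Sec:Model} collects the dependence assumptions. The results are stated and discussed in Section~\ref{Sec:Results} and proved in Section~\ref{Sec:Proofs}.

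\section{Problem Setup and Brackets for Learning Problems}
\label{Sec:Setup}

Let $\cX$ be a standard Borel space, $\mu$ a probability measure on $\cX$, and $\cF$ a non-empty countable class of measurable functions $f:\cX\to[0,1]$. In supervised learning a point of $\cX$ is an input--response pair and $f$ is the loss of a predictor. For observations $X_1,X_2,\ldots$ write $\mu g=\int g\,d\mu$ and $\mu_n g=n^{-1}\sum_{t=1}^n g(X_t)$. The object of interest is
\[
 D_n(\cF)=\sup_{f\in\cF}\,(\mu_n f-\mu f).
\]
Put $1-\cF=\{1-f:f\in\cF\}$ and $\cF^\pm=\cF\cup(1-\cF)$. Then $D_n(\cF^\pm)=\sup_{f\in\cF}|\mu_nf-\mu f|$, so one-sided results contain the two-sided ones.

\subsection{The bracketing gap}

\begin{definition}
The \emph{bracketing gap} $\gamma(\cF,\mu)$ is the infimum of all $\varepsilon>0$ for which there is a finite set $\cU\subset L_1(\mu)$ such that every $f\in\cF$ has a majorant $u\in\cU$ with
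\[
 f\le u\quad\mu\text{-a.e.},\qquad \mu(u-f)\le\varepsilon .
\]
\end{definition}

The majorants may be truncated to $[0,1]$. Since $\cF$ is countable, they may also be changed on a null set so that $f\le u$ holds everywhere.

The bracketing number $N_{[\,]}(\varepsilon,\cF,\mu)$ is the least number of brackets $\{f:l\le f\le u\}$ with $\mu(u-l)\le\varepsilon$ that cover $\cF$. Pairing a majorant of $f$ with a majorant of $1-f$ shows that
\begin{equation}
\label{GapZero}
 \gamma(\cF^\pm,\mu)=0\quad\Longleftrightarrow\quad N_{[\,]}(\varepsilon,\cF,\mu)<\infty\ \text{ for all }\varepsilon>0 .
\end{equation}

\subsection{Brackets with a shared hidden layer}

Let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $\ell_2$. A \emph{hidden layer} is a measurable map $\psi:\cX\to\ell_2$ with $\mu|\psi|^2<\infty$ and $\mu\psi=0$. Given $\delta>0$ and \emph{output weights} $w_f\in\ell_2$, $f\in\cF$, let
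\begin{equation}
\label{Residual}
 r(x)=\sup_{f\in\cF}\Big\{f(x)-\mu f-\langle w_f,\psi(x)\rangle+\frac{\delta}{2}|w_f|^2\Big\}.
\end{equation}
Each $f$ is then majorized by the network $\langle w_f,\psi\rangle$ plus a constant plus the common residual $r$.

\begin{definition}
The \emph{penalized bracketing gap} is
\begin{equation}
\label{DefGamma}
 \Gamma_\delta(\cF,\mu)=\inf_{\psi,\,(w_f)}\Big\{\mu r+\frac{\delta}{2}\,\mu|\psi|^2\Big\}.
\end{equation}
\end{definition}

Note that $\mu r\ge\frac\delta2|w_f|^2$ for every $f$. Hence $0\le\Gamma_\delta\le1$, where the upper bound comes from $\psi=0$ and $w_f=0$. Further, whenever the objective in (\ref{DefGamma}) is at most $2$,
\begin{equation}
\label{NormBounds}
 \mu|\psi|^2\le4/\delta\qquad\text{and}\qquad\sup_{f\in\cF}|w_f|^2\le4/\delta .
\end{equation}
Clearly, $\Gamma_\delta$ is nondecreasing in $\delta$.

\section{Model and assumptions}
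\label{Sec:Model}

\subsection{Mixing processes}

For $\sigma$-fields $\cA$ and $\cB$ let
\[
 \alpha(\cA,\cB)=\sup_{A\in\cA,\,B\in\cB}|\PP(A\cap B)-\PP(A)\PP(B)|,
\]
and let $\rho(\cA,\cB)$ be the maximal correlation, i.e.\ the supremum of $\Cov(\xi,\zeta)$ over $\cA$-measurable $\xi$ and $\cB$-measurable $\zeta$ with variances at most one. Random elements stand for the $\sigma$-fields they generate. By the Cauchy--Schwarz inequality, $\rho(X,Y)\le\delta$ is equivalent to
\begin{equation}
\label{MaxCorr}
 \Var\big(\EE[g(X)\mid Y]\big)\le\delta^2\,\Var g(X)\qquad\text{for all square integrable } g(X).
\end{equation}

For a strictly stationary process, $\alpha(k)$ and $\rho(k)$ are these coefficients for $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$. The process is \emph{strongly mixing} if $\alpha(k)\to0$. We have $\alpha(k)\le\rho(k)$, and strongly mixing processes are ergodic, see \cite{Bradley2005}.

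\subsection{Assumptions on the partial sums}

Two of the upper bounds need neither stationarity nor mixing. The first only assumes that
\begin{equation}
\label{AssLLN}
 \mu_n g\to\mu g\quad\text{a.s., for each bounded measurable } g .
\end{equation}
This holds for all stationary ergodic processes with marginal $\mu$.

For rates we assume that $\mu$ is the average marginal and that variances grow linearly,
\begin{equation}
\label{AssVar}
 \frac1n\sum_{t=1}^n\PP(X_t\in\cdot\,)=\mu,\qquad
 \Var\Big(\sum_{t=1}^n g(X_t)\Big)\le\tau\,n\,\Var_\mu(g)\quad\text{for all } g\in L_2(\mu).
\end{equation}
A stationary process satisfies (\ref{AssVar}) with $\tau=1+2\sum_{k\ge1}\rho(X_0,X_k)$. A moment growth condition of this type is used in \cite{Steland2020} for least squares with random features. The coordinatewise second moment bound in (\ref{HilbertBound}) below is the one employed there.

\section{Asymptotic results}
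\label{Sec:Results}

We first determine the worst limit of $D_n$ under strong mixing and draw the consequences for empirical risk minimization. Then we turn to finite samples and to bounds that are uniform in the distribution.

\subsection{Uniform convergence under strong mixing}

Assertion (i) of the following theorem is the classical bracketing argument. The new assertions are (ii) and (iii).

\begin{theorem} (Exact Uniform Error Under Strong Mixing)\\
\label{ThMain}
Let $\gamma=\gamma(\cF,\mu)$.
\begin{itemize}
\item[(i)] Under (\ref{AssLLN}), $\limsup_{n\to\infty}D_n(\cF)\le\gamma$ a.s.
\item[(ii)] For every sequence $a_k>0$ there is a stationary ergodic process with marginal $\mu$ and $\alpha(k)\le\rho(k)\le a_k$, $k\ge1$, such that
\begin{equation}
\label{Attained}
 D_n(\cF)\to\gamma\quad\text{a.s.}\qquad\text{and}\qquad \EE D_n(\cF)\ge\gamma\quad\text{for all } n\ge1 .
\end{equation}
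\item[(iii)] If $\mu$ is atomless and $\lambda\in(0,1)$, then (\ref{Attained}) holds for a stationary reversible Markov chain on $\cX$ with marginal $\mu$ whose transition operator, restricted to the centered functions in $L_2(\mu)$, has its spectrum in $[0,\lambda]$.
\end{itemize}
\end{theorem}

Applied to $\cF^\pm$ and combined with (\ref{GapZero}), the theorem gives the announced characterization.

\begin{corollary}
\label{CorChar}
The following statements are equivalent, where the stationary processes in (c) and (d) have marginal $\mu$.
\begin{itemize}
\item[(a)] $N_{[\,]}(\varepsilon,\cF,\mu)<\infty$ for all $\varepsilon>0$.
\item[(b)] $\sup_{f\in\cF}|\mu_nf-\mu f|\to0$ a.s.\ for every process satisfying (\ref{AssLLN}).
\item[(c)] The same holds for every stationary strongly mixing process.
\item[(d)] For some sequence $a_k>0$, the convergence holds in probability for every stationary process with $\rho(k)\le a_k$, $k\ge1$.
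\end{itemize}
\end{corollary}

Thus the uniform law distinguishes sharply between the two main mixing conditions. Absolute regularity admits the same classes as independence, whereas strong mixing admits the same classes as mere ergodicity.

\begin{remark}
The positivity of the $a_k$ cannot be dropped. If $\alpha(k)=0$ for some $k$, the process is finitely dependent and the result of \cite{NobelDembo1993} applies.
\end{remark}

\begin{remark}
The equivalence of (a), (c) and (d) extends to classes with an integrable envelope $G$. Sufficiency of (a) follows from the ergodic theorem. For necessity, truncate the functions at $\pm M$ and put $\varepsilon_M=\mu(G-M)_+$. This changes the gap by at most $2\varepsilon_M$, and it changes $D_n$ by at most $2\varepsilon_M+o(1)$ along ergodic processes. After rescaling, Theorem~\ref{ThMain} gives a process with $\liminf_n D_n\ge\gamma-4\varepsilon_M$, and $\varepsilon_M\to0$ as $M\to\infty$.
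\end{remark}

The difference to the i.i.d.\ theory shows up already for sparse binary features, whose behaviour under independent sampling is studied in \cite{CohenKontorovich2023}.

\begin{corollary}
\label{CorSparse}
Let $\mu$ be the product of Bernoulli laws with means $p_j\to0$ on $\{0,1\}^{\N}$, and let $\cF$ consist of the coordinates $x_j$. If $\sum_jp_j<\infty$, then $\gamma(\cF^\pm,\mu)=0$. Otherwise $\gamma(\cF,\mu)=1$. In particular, for $p_j=1/(j+1)$ the uniform error tends to $0$ for i.i.d.\ data, but to $1$ for some strongly mixing process with any prescribed positive rate.
\end{corollary}

\subsection{Empirical risk minimization}

Regard $\cF$ as a class of losses and put $\cF_c=\{f\in\cF:\mu f\ge c\}$. Following \cite[Ch.~3]{Vapnik1998}, empirical risk minimization is called \emph{strictly consistent} if
\[
 \inf_{f\in\cF_c}\mu_nf\to\inf_{f\in\cF_c}\mu f\quad\text{in probability, for every $c$ with $\cF_c\ne\emptyset$.}
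\]
The reduction to one-sided uniform convergence given there now yields a criterion that involves only $\cF$ and $\mu$.

\begin{corollary}
\label{CorERM}
Empirical risk minimization is strictly consistent for every stationary strongly mixing process with marginal $\mu$ if and only if $\gamma(1-\cF,\mu)=0$.
\end{corollary}

\subsection{Rates under linear growth of variances}

A \emph{selection} is a pair $(X,\hf)$, where $X\sim\mu$ and $\hf$ is a random element of $\cF$ with finitely many values. Its \emph{bias} is $\EE[\hf(X)-\mu\hf\,]$. The penalized gap is the largest bias that weak correlation permits.

\begin{theorem} (Variational Formula)\\
\label{ThDual}
For every $\delta>0$,
\[
 \Gamma_\delta(\cF,\mu)=\sup\big\{\EE[\hf(X)-\mu\hf\,]:\ (X,\hf)\text{ is a selection with }\rho(X,\hf)\le\delta\big\}.
\]
Moreover, $\Gamma_{c\delta}\ge c\,\Gamma_\delta$ for $0<c\le1$.
\end{theorem}

This is a convex duality of the same kind as that between limited independence and sandwiching polynomials in \cite{Bazzi2009}. The penalty in (\ref{DefGamma}) is a relative of the factorization norms used for discrepancy in \cite{MNT2020} and for privacy in \cite{ENU2020}. Selection bias is bounded by mutual information in \cite{RussoZou2016}.

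The next result shows that $\Gamma_\delta$ plays the role under (\ref{AssVar}) that the Rademacher complexity plays under independence.

\begin{theorem} (Exact Rate Under Linear Growth of Variances)
\label{ThRate}
\begin{itemize}
\item[(i)] Under (\ref{AssVar}), $\EE D_n(\cF)\le\Gamma_{\sqrt{\tau/n}}(\cF,\mu)$.
\item[(ii)] For all $\tau\ge2$ and $n\ge1$ there is a stationary process that satisfies (\ref{AssVar}) at every sample size and has
\[
 \EE D_n(\cF)\ge0.3\;\Gamma_{\sqrt{\tau/n}}(\cF,\mu).
\]
\end{itemize}
\end{theorem}

Next let the marginal range over an arbitrary non-empty family $\cM$, for instance all distributions. We impose strong mixing only on pairs of observations, as is done in \cite{SHS2009}. Fix $a_k>0$ with $a_k\to0$. Let $R_n$ be the supremum of $\EE D_n(\cF)$ over all stationary processes with marginal in $\cM$ and $\alpha(X_0,X_k)\le a_k$, $k\ge1$.

\begin{theorem} (Distribution-Free Convergence Under Pairwise Mixing)\\
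\label{ThFree}
We have
\[
 \lim_{n\to\infty}R_n=\lim_{\delta\downarrow0}\,\sup_{\mu\in\cM}\Gamma_\delta(\cF,\mu).
\]
For $\cM=\{\mu\}$ both sides equal $\gamma(\cF,\mu)$.
\end{theorem}

The definition of $\Gamma_\delta$ provides upper bounds and Theorem~\ref{ThDual} provides lower bounds. We carry out both computations for linear classifiers.

\begin{theorem} (Half-Spaces and Convex Sets)\\
\label{ThHalf}
Let $\mu$ be uniform on $[0,1)^d$, $d\ge2$. Let $\cF$ be a countable class of indicators of convex Borel sets that contains all closed half-spaces with rational coefficients. There are constants $c,C>0$, depending only on $d$, such that
\[
 c\,\delta^{2/(d+1)}\le\Gamma_\delta(\cF,\mu)\le\Gamma_\delta(\cF^\pm,\mu)\le C\,\delta^{2/(d+1)},\qquad0<\delta\le1 .
\]
Hence, for $2\le\tau\le n$, the largest expected uniform error under (\ref{AssVar}) has the exact order $(\tau/n)^{1/(d+1)}$.
\end{theorem}

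For half-spaces and independent data the order is $n^{-1/2}$. Under (\ref{AssVar}) alone, half-spaces are as hard as arbitrary convex sets.

\begin{remark}
Theorem~\ref{ThMain} controls the dependence between the entire past and the entire future. The lower bounds in Theorems~\ref{ThRate}--\ref{ThHalf} control only the dependence between pairs of observations. We do not claim that they give the rates, or the distribution-free criterion, under a prescribed decay of $\alpha(k)$.
\end{remark}

\section{Proofs}
\label{Sec:Proofs}

We use the following known facts. For (F1) and (F2) see \cite{Bradley2005}, for (F3) and (F4) see \cite{Kallenberg2002}, for (F5) see \cite{Sion1958}, and for (F6) see \cite{DehlingPhilipp1982}.
\begin{itemize}
\item[(F1)] (Ibragimov) If $|\PP(B\mid\cA)-\PP(B)|\le\lambda$ a.s.\ for all $B\in\cB$, then $\rho(\cA,\cB)\le2\sqrt\lambda$.
\item[(F2)] (Cs\'aki and Fischer) If the $\sigma$-fields $\cA_i\vee\cB_i$, $i\ge1$, are independent, then $\rho(\bigvee_i\cA_i,\bigvee_i\cB_i)=\sup_i\rho(\cA_i,\cB_i)$.
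\item[(F3)] (L\'evy) Let $(\cG_i)$ be a filtration and $E_i\in\cG_i$. Almost surely on the event $\{\sum_i\PP(E_i\mid\cG_{i-1})=\infty\}$, infinitely many $E_i$ occur.
\item[(F4)] (Kingman's theorem, applied to the subadditive sequence $nD_n$) For a stationary ergodic process, $D_n(\cF)\to\inf_m\EE D_m(\cF)$ a.s.
\item[(F5)] (Minimax theorem) If $\cK$ and $\mathcal C$ are non-empty convex subsets of a Hilbert space and $\cK$ is weakly compact, then $\inf_{g\in\mathcal C}\max_{p\in\cK}\langle p,g\rangle=\max_{p\in\cK}\inf_{g\in\mathcal C}\langle p,g\rangle$.
\item[(F6)] There is a universal constant $C$ such that $|\EE\langle\xi,\zeta\rangle-\langle\EE\xi,\EE\zeta\rangle|\le C\alpha(\xi,\zeta)$ for all random elements $\xi,\zeta$ of the unit ball of $\ell_2$.
\end{itemize}

Sets and partitions are understood modulo $\mu$-null sets. A set $A$ is \emph{independent} of a partition $\cP$ if $\mu(A\cap C)=\mu(A)\mu(C)$ for all $C\in\cP$. The following lemma turns a positive gap into sets on which $\cF$ is atypically large, but which a given partition cannot detect.

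\begin{lemma}
\label{LemSets}
Let $\mu$ be atomless, $\gamma=\gamma(\cF,\mu)$, $\eta\in(0,1)$, and let $\cP$ be a finite measurable partition. There are disjoint sets $A_1,\ldots,A_J$ of total measure at least $\eta$, functions $f_j\in\cF$ and $\cP$-measurable functions $v_j:\cX\to[0,1]$ such that, for every $j$,
\begin{equation}
\label{Good}
 A_j\text{ is independent of }\cP,\qquad f_j\ge v_j\text{ on }A_j,\qquad \mu v_j\ge\mu f_j+\gamma-3\eta .
\end{equation}
\end{lemma}

\begin{proof}
For a finite partition $\mathcal Q$, let $f^{\mathcal Q}$ be the function that equals, on each cell, the essential supremum of $f$ over that cell. Rounding the values of $f^{\mathcal Q}$ up to multiples of $\varepsilon$ produces a finite set of majorants for $\cF$. Letting $\varepsilon\to0$ shows that
\begin{equation}
\label{Darboux}
 \sup_{f\in\cF}\mu(f^{\mathcal Q}-f)\ge\gamma .
\end{equation}

Call a set of positive measure \emph{good} if it satisfies (\ref{Good}) for some $f$ and $v$. We claim that if $N$ is independent of $\cP$ and $\mu(N)\le\eta$, then the complement of $N$ contains a good set.

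Let $\mathcal Q$ be generated by $\cP$ and $N$. By (\ref{Darboux}) there is $f\in\cF$ with $\mu f^{\mathcal Q}\ge\mu f+\gamma-\eta$. For $C\in\cP$ the set $C\setminus N$ has positive measure. Let $s_C$ be the essential supremum of $f$ over it, and put $v=\sum_C(s_C-\eta)_+\one_C$. Then
\[
 \mu f^{\mathcal Q}\le\sum_{C\in\cP}\mu(C)s_C+\mu(N)\le\mu v+2\eta ,
\]
so that $\mu v\ge\mu f+\gamma-3\eta$. Each set $G_C=\{x\in C\setminus N:f(x)\ge v(x)\}$ has positive measure. Choose $t>0$ with $t\mu(C)\le\mu(G_C)$ for all $C$. As $\mu$ is atomless, $G_C$ has a subset of measure exactly $t\mu(C)$. The union of these subsets has measure $t$ and is independent of $\cP$. Hence it is good, which proves the claim.

Now take a maximal family of disjoint good sets. It is countable, so its union $N$ is measurable and independent of $\cP$. By the claim and maximality, $\mu(N)>\eta$. Finitely many members of the family therefore have total measure at least $\eta$.
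\end{proof}

\subsection{Proof of Theorem~\ref{ThMain}}

For (i), let $\varepsilon>\gamma$ and let $\cU$ be a corresponding finite set of $[0,1]$-valued pointwise majorants. Then
\begin{equation}
\label{Blum}
 D_n(\cF)\le\varepsilon+\max_{u\in\cU}(\mu_nu-\mu u),
\end{equation}
and the maximum tends to zero a.s.\ by (\ref{AssLLN}).

We turn to (ii). Assembling a process from independent components by means of (F2) is a standard device in the theory of mixing, see \cite{Bradley2005}. Here Lemma~\ref{LemSets} supplies components that fit an arbitrary class and marginal.

\medskip
\emph{Step 1: Reductions.} By decreasing the $a_k$ we may assume that they are nonincreasing and that $a_k\le4^{-k}$.

We may also assume that $\mu$ is atomless. Otherwise pass to $\cX\times[0,1]$ with the product of $\mu$ and Lebesgue measure, and regard $\cF$ as a class on this space. The gap is unchanged, because integrating out the second variable turns a majorant on the product into a majorant on $\cX$ with the same mean. Projecting a process to $\cX$ leaves $D_n(\cF)$ unchanged and does not increase its mixing coefficients.

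\medskip
\emph{Step 2: Independent coordinates.} Choose a sequence $(\eta_i,n_i)_{i\ge1}$ in $\{1/2,1/3,\ldots\}\times\{1,2,\ldots\}$ in which every pair occurs infinitely often. We define finitely-valued functions $\omega_1,\omega_2,\ldots$ on $\cX$ recursively.

Apply Lemma~\ref{LemSets} with $\eta=\eta_i$ and the partition generated by $\omega_1,\ldots,\omega_{i-1}$. This gives $A_{ij}$, $f_{ij}$ and $v_{ij}$ for $1\le j\le J_i$. Put $\omega_i=j$ on $A_{ij}$ and $\omega_i=0$ elsewhere. By (\ref{Good}), the $\omega_i$ are independent under $\mu$. Moreover, $v_{ij}$ is a function of $\omega_1,\ldots,\omega_{i-1}$. Write $\omega=(\omega_i)_{i\ge1}$.

\medskip
\emph{Step 3: The process.} Let $\lambda_i=a_{n_i}^2/4$. Take mutually independent random variables $W_{it}$, $B_{it}$ and $U_t$, for $i\ge1$ and $t\in\Z$. Here $W_{it}$ has the law of $\omega_i$, $B_{it}$ is Bernoulli with mean $\lambda_i$, and $U_t$ is uniform on $[0,1]$. Let $S(i,t)=\max\{s\le t:B_{is}=0\}$ and
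\begin{equation}
\label{DefV}
 V_{it}=\begin{cases}W_{i,S(i,t)},& t-S(i,t)<n_i,\\ W_{it},&\text{otherwise.}\end{cases}
\end{equation}
The index in (\ref{DefV}) depends only on the $B$'s, so $V_{it}$ has the law of $\omega_i$. By independence over $i$, the sequence $V_t=(V_{it})_{i\ge1}$ has the law of $\omega$.

Since $\cX$ is standard Borel, there is a measurable map $\Psi$ such that the law of $\Psi(y,U_0)$ is a regular conditional distribution of $\mu$ given $\omega=y$, see \cite{Kallenberg2002}. Put
\[
 X_t=\Psi(V_t,U_t),\qquad t\in\Z .
\]
This process is stationary, $X_t\sim\mu$, and $\omega(X_t)=V_t$ a.s.

\medskip
\emph{Step 4: Mixing.} Let $\rho_i(k)$ be the coefficients of the process $(V_{it})_{t\in\Z}$. The variable $V_{it}$ is a function of $(B_{is},W_{is})$ for $t-n_i<s\le t$. Hence $\rho_i(k)=0$ for $k\ge n_i$.

Let $E\in\sigma(V_{it}:t\ge1)$. The event $E'=E\cap\{B_{i1}=0\}$ is determined by $(B_{is},W_{is})_{s\ge1}$. So each of the events $E'$ and $\{B_{i1}=1\}$ is independent of $(V_{it})_{t\le0}$. It follows that both $\PP(E\mid V_{it},\,t\le0)$ and $\PP(E)$ lie in the interval $[\PP(E'),\PP(E')+\lambda_i]$. By (F1),
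\[
 \rho_i(k)\le\rho_i(1)\le2\sqrt{\lambda_i}=a_{n_i}\le a_k,\qquad1\le k<n_i .
\]
Now (F2), applied to these processes together with $(U_t)$, gives $\rho(k)\le a_k$ for $(X_t)$. In particular $(X_t)$ is ergodic, and every measurable $v:\cX\to[0,1]$ satisfies
\begin{equation}
\label{Cheb}
 \Var(\mu_nv)\le\frac1{4n}\Big(1+2\sum_{k\ge1}4^{-k}\Big)\le\frac1{2n}.
\end{equation}

\medskip
\emph{Step 5: Some coordinate is frozen.} Fix $n\ge1$ and $\eta\in\{1/2,1/3,\ldots\}$. Let $I$ be the infinite set of all $i$ with $(\eta_i,n_i)=(\eta,n)$. The $\lambda_i$, $i\in I$, have a common value $\lambda$. Put $\cG_i=\sigma(B_{lt},W_{lt}:l\le i,\ t\in\Z)$.

For $i\in I$ consider the random set of typical indices
\[
 H_i=\{1\le j\le J_i:\ \mu_nv_{ij}\ge\mu v_{ij}-\eta\}
\]
and its weight $Z_i=\sum_{j\in H_i}\mu(A_{ij})$. Since $v_{ij}(X_t)$ is a function of $V_{1t},\ldots,V_{i-1,t}$, both are $\cG_{i-1}$-measurable.

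By (\ref{Cheb}) and Chebyshev's inequality, $\PP(j\notin H_i)\le1/(2n\eta^2)$. Let $m_i=\sum_{j=1}^{J_i}\mu(A_{ij})\ge\eta$. Markov's inequality gives
\[
 \PP(Z_i<\eta/2)\le\PP(m_i-Z_i>m_i/2)\le\frac1{n\eta^2}.
\]
By Fatou's lemma, the event that $Z_i\ge\eta/2$ for infinitely many $i\in I$ has probability at least $1-1/(n\eta^2)$.

For $i\in I$ define
\[
 E_i=\{B_{i1}=0,\ B_{i2}=\cdots=B_{in}=1,\ W_{i1}\in H_i\}\in\cG_i ,
\]
and let $E_i=\emptyset$ otherwise. For $i\in I$ we have
\[
 \PP(E_i\mid\cG_{i-1})=(1-\lambda)\lambda^{n-1}Z_i .
\]
Hence, by (F3), some $E_i$ occurs with probability at least $1-1/(n\eta^2)$.

Suppose that $E_i$ occurs and let $j=W_{i1}$. Then $V_{i1}=\cdots=V_{in}=j$ by (\ref{DefV}), which means that $X_1,\ldots,X_n\in A_{ij}$. By (\ref{Good}) and since $j\in H_i$,
\[
 \mu_nf_{ij}\ge\mu_nv_{ij}\ge\mu v_{ij}-\eta\ge\mu f_{ij}+\gamma-4\eta .
\]
We have shown that
\[
 \PP\big(D_n(\cF)\ge\gamma-4\eta\big)\ge1-\frac1{n\eta^2}
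\]
for all $n$ and $\eta$. Letting $n\to\infty$ and then $\eta\to0$, we see that the limit $\inf_m\EE D_m(\cF)$ in (F4) is at least $\gamma$. By (i) it is at most $\gamma$. This proves (ii).

\medskip
It remains to show (iii). We may assume $\lambda\le1/4$. Take $\lambda_i=\lambda$ for all $i$, and replace (\ref{DefV}) by $V_{it}=W_{i,S(i,t)}$. Each coordinate now keeps its value with probability $\lambda$ and is redrawn otherwise. Thus $(V_t)$ is a Markov chain.

Its transition operator $T$ multiplies a product of $l$ centered functions of distinct coordinates by $\lambda^l$. Such products are orthogonal for different $l$, and together with the constants they span a dense subspace of $L_2$. Since $\omega(X_t)=V_t$, the process $(X_t)$ is a Markov chain as well, with transition operator $g\mapsto T\,\EE_\mu[g\mid\omega]$. This operator is self-adjoint, and its spectrum on centered functions lies in $[0,\lambda]$. In particular (\ref{Cheb}) holds and the chain is ergodic. Step~5 applies without change. \qed

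\subsection{Proof of Corollary~\ref{CorSparse} and Corollary~\ref{CorERM}}

If $\sum_jp_j<\infty$, use the majorants $x_j$ and $1-x_j$ for $j\le k$, together with $\max_{j>k}x_j$ and $1$. They give $\gamma(\cF^\pm,\mu)\le\sum_{j>k}p_j$, which tends to zero.

If $\sum_jp_j=\infty$, assign to each coordinate one of finitely many majorants. Some majorant $u$ is assigned to a set of indices over which $\sum p_j$ diverges. By the Borel--Cantelli lemma $u\ge1$ a.e., and so $\mu(u-x_j)\ge1-p_j$ for infinitely many of the assigned $j$. Thus $\gamma(\cF,\mu)=1$.

Now let $p_j=1/(j+1)$ and let the data be i.i.d. The probability that some coordinate $j>n^4$ equals one in two of the first $n$ observations is at most $n^2\sum_{j>n^4}p_j^2\le n^{-2}$. Outside this event, all those coordinates have error at most $1/n$. For $j\le n^4$, Hoeffding's inequality bounds the probability of some error above $\varepsilon$ by $2n^4e^{-2n\varepsilon^2}$. Both bounds are summable, which completes the proof of Corollary~\ref{CorSparse}.

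For Corollary~\ref{CorERM} put $\gamma=\gamma(1-\cF,\mu)$. The ergodic theorem always gives
$\limsup_n\inf_{\cF_c}\mu_nf\le\inf_{\cF_c}\mu f$ a.s. If $\gamma=0$, Theorem~\ref{ThMain}~(i) for $1-\cF$ gives the matching bound for the limit inferior.

If $\gamma>0$, take a strongly mixing process with $D_n(1-\cF)\to\gamma$ a.s. For $f\in\cF$ let $c$ be the largest multiple of $\gamma/2$ not exceeding $\mu f$. Then
\[
 \inf_{g\in\cF_c}\mu g-\inf_{g\in\cF_c}\mu_ng\ \ge\ c-\mu_nf\ \ge\ \mu f-\mu_nf-\gamma/2 .
\]
Only finitely many values of $c$ occur. The maximum of the left-hand side over these values has limit inferior at least $\gamma/2$ a.s., so strict consistency fails. \qed

\subsection{Proof of Theorem~\ref{ThDual}}

Let $(X,\hf)$ be a selection with bias $b$ and $\rho(X,\hf)\le\delta$, and fix $\psi$ and $(w_f)$. Put $z=\EE[\psi(X)\mid\hf\,]$. Applying (\ref{MaxCorr}) to each coordinate of $\psi$ gives $\EE|z|^2\le\delta^2\mu|\psi|^2$. By (\ref{Residual}),
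\[
 \mu r\ \ge\ b+\EE\Big[\frac\delta2|w_{\hf}|^2-\langle w_{\hf},z\rangle\Big]\ \ge\ b-\frac{\EE|z|^2}{2\delta}\ \ge\ b-\frac\delta2\,\mu|\psi|^2 .
\]
Hence $\Gamma_\delta\ge b$.

For the converse, first let $\cF=\{f_1,\ldots,f_m\}$ be finite. Let $\mathcal C\subset L_2(\mu)^m$ consist of all $(g_1,\ldots,g_m)$ of the form
\[
 g_i=f_i-\mu f_i-\langle w_i,\psi\rangle+\frac\delta2\big(|w_i|^2+\mu|\psi|^2\big).
\]
This set is convex. Indeed, the combination with weights $\theta$ and $1-\theta$ of the elements given by $(\psi,w)$ and $(\psi',w')$ is obtained from
\[
 \sqrt\theta\,\psi\oplus\sqrt{1-\theta}\,\psi'\qquad\text{and}\qquad\sqrt\theta\,w_i\oplus\sqrt{1-\theta}\,w_i',
\]
after identifying $\ell_2\oplus\ell_2$ with $\ell_2$. The set $\cK=\{p\in L_2(\mu)^m:p_i\ge0,\ \sum_ip_i=1\}$ is convex and weakly compact. By (F5),
\[
 \Gamma_\delta=\inf_{g\in\mathcal C}\mu\big(\max_ig_i\big)=\inf_{g\in\mathcal C}\max_{p\in\cK}\sum_i\mu(p_ig_i)=\max_{p\in\cK}\inf_{g\in\mathcal C}\sum_i\mu(p_ig_i).
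\]

Let $p$ be a maximizer. Given $X\sim\mu$, put $\hf=f_i$ with probability $p_i(X)$, and let $b$ be the bias of this selection. Take a centered $h\in L_2(\mu)$ and $t\in\R$. Consider the one-dimensional hidden layer $\psi=th$ with the weights $w_i=(t/\delta)\,\EE[h(X)\mid\hf=f_i]$, where $w_i=0$ if $\mu p_i=0$. This choice yields
\[
 \Gamma_\delta\le b+\frac{t^2}{2\delta}\Big(\delta^2\mu h^2-\Var\big(\EE[h(X)\mid\hf\,]\big)\Big).
\]
For $t=0$ we obtain $b\ge\Gamma_\delta$. Letting $t\to\infty$ gives (\ref{MaxCorr}), so that $\rho(X,\hf)\le\delta$.

Now let $\cF=\{f_1,f_2,\ldots\}$ be infinite. Put $\cF^{(m)}=\{f_1,\ldots,f_m\}$ and $b^*=\sup_m\Gamma_\delta(\cF^{(m)},\mu)$. By the finite case it suffices to show $\Gamma_\delta(\cF,\mu)\le b^*$.

Choose $\psi^m$ and $w^m_1,\ldots,w^m_m$ whose objective for $\cF^{(m)}$ is at most $b^*+1/m\le2$. After an orthogonal transformation of $\ell_2$, each $w_i^m$ is supported on the first $i$ coordinates. By (\ref{NormBounds}) and a diagonal argument, there is a subsequence along which $w_i^m\to w_i$ in norm for each $i$, and $\psi^m\to\psi$ weakly in $L_2(\mu;\ell_2)$. Then $\mu\psi=0$, and $\langle w_i^m,\psi^m\rangle\to\langle w_i,\psi\rangle$ weakly in $L_2(\mu)$.

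The maps $(g_1,\ldots,g_l)\mapsto\mu(\max_ig_i)$ and $\psi\mapsto\mu|\psi|^2$ are convex and continuous, hence weakly lower semicontinuous. So the objective of $\psi$ and $(w_i)$ for $\cF^{(l)}$ is at most $b^*$, for every $l$. Monotone convergence as $l\to\infty$ gives $\Gamma_\delta(\cF,\mu)\le b^*$.

For the last assertion, mix the joint law of a selection with the product of its marginals, using the weights $c$ and $1-c$. The marginals are unchanged, while the bias and all covariances between functions of $X$ and of $\hf$ are multiplied by $c$. \qed

\subsection{Proof of Theorem~\ref{ThRate}}

Let $\delta=\sqrt{\tau/n}$. Averaging (\ref{Residual}) over the sample gives
\begin{equation}
\label{Basic}
 D_n(\cF)\le\mu_nr+\sup_{f\in\cF}\Big\{\langle w_f,\mu_n\psi\rangle-\frac\delta2|w_f|^2\Big\}\le\mu_nr+\frac{|\mu_n\psi|^2}{2\delta}.
\end{equation}
By (\ref{AssVar}) we have $\EE\mu_nr=\mu r$ and, denoting the coordinates of $\psi$ by $\psi_j$,
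\begin{equation}
\label{HilbertBound}
 \EE|\mu_n\psi|^2=\sum_j\Var(\mu_n\psi_j)\le\delta^2\mu|\psi|^2 .
\end{equation}
Taking the infimum over $\psi$ and $(w_f)$ proves (i).

For (ii) we may assume $\Gamma_\delta>0$, since otherwise an i.i.d.\ process will do. By Theorem~\ref{ThDual} there is a selection with $\rho(X,\hf)\le\delta/2$ and bias $b\ge0.49\,\Gamma_\delta$. Let $(\hf_t)$ be the stationary Markov chain which at each step is redrawn from the law of $\hf$ with probability $1/n$, and is kept otherwise. Given this chain, draw the $X_t$ independently from the conditional law of $X$ given $\hf=\hf_t$.

Then $X_t\sim\mu$, and for $k\ge1$
\[
 \Cov\big(g(X_0),g(X_k)\big)=(1-1/n)^k\,\Var\big(\EE[g(X)\mid\hf\,]\big)\le(1-1/n)^k\,\frac{\tau}{4n}\,\Var_\mu(g).
\]
Summing over $k$ shows that (\ref{AssVar}) holds at every sample size, with the constant $1+\tau/2\le\tau$.

After a redraw, $X_t$ is independent of $\hf_1$. Therefore
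\[
 \EE D_n(\cF)\ge\EE\big[\mu_n\hf_1-\mu\hf_1\big]=\frac bn\sum_{k=0}^{n-1}(1-1/n)^k\ge(1-e^{-1})\,b\ge0.3\,\Gamma_\delta .
\]
This proves (ii). \qed

\subsection{Proof of Theorem~\ref{ThFree}}

Let $b^*=\lim_{\delta\downarrow0}\sup_{\mu\in\cM}\Gamma_\delta(\cF,\mu)$.

For the upper bound fix $\delta>0$ and $\varepsilon\in(0,1)$. Given $\mu\in\cM$, choose $\psi$ and $(w_f)$ with objective at most $\Gamma_\delta(\cF,\mu)+\varepsilon$. By (\ref{NormBounds}) and the first inequality in (\ref{Basic}),
\[
 \EE D_n(\cF)\le\Gamma_\delta(\cF,\mu)+\varepsilon+2\delta^{-1/2}\,\EE|\mu_n\psi| .
\]
Split $\psi$ into $\psi\one_{\{|\psi|\le M\}}$ and the remainder, and center both parts. Apply (F6) to the first part, and the bound $\mu(|\psi|\one_{\{|\psi|>M\}})\le4/(\delta M)$ to the second. This gives
\[
 \EE|\mu_n\psi|\le C'M\Big(\frac{1+\sum_{k=1}^{n-1}a_k}{n}\Big)^{1/2}+\frac{8}{\delta M}
\]
with a universal constant $C'$. The right-hand side depends neither on $\mu$ nor on the process. Letting $n\to\infty$, $M\to\infty$, $\varepsilon\to0$ and $\delta\to0$, in this order, yields $\limsup_nR_n\le b^*$.

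For the lower bound we may assume $b^*>0$, because $R_n\ge0$. Fix $n$, an integer $L>n$ and $b\in(0,b^*)$. Choose $\delta>0$ with $\delta^2\le\min_{k\le L}a_k$. By Theorem~\ref{ThDual}, some $\mu\in\cM$ admits a selection with $\rho(X,\hf)\le\delta$ and bias at least $b$.

Cut $\Z$ into blocks of length $L$ with a uniformly distributed offset. Attach an independent copy of $\hf$ to each block. Given these, draw the $X_t$ independently from the corresponding conditional laws of $X$. This process is stationary with marginal $\mu$. For measurable sets $A,A'$ and $k\ge1$,
\[
 \Cov\big(\one_A(X_0),\one_{A'}(X_k)\big)=(1-k/L)_+\Cov\big(\PP(X\in A\mid\hf\,),\PP(X\in A'\mid\hf\,)\big).
\]
By (\ref{MaxCorr}) it follows that $\alpha(X_0,X_k)\le a_k$ for all $k$. Using the function attached to the block of time $1$, we get $R_n\ge(1-n/L)\,b$. Letting $L\to\infty$ and $b\uparrow b^*$ gives $R_n\ge b^*$.

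Finally, let $\cM=\{\mu\}$. Theorem~\ref{ThMain}~(ii) gives $R_n\ge\gamma(\cF,\mu)$. Conversely, (\ref{Blum}) together with (F6), applied to each of the finitely many majorants, gives $\limsup_nR_n\le\gamma(\cF,\mu)$. \qed

\subsection{Proof of Theorem~\ref{ThHalf}}

All constants depend only on $d$. The middle inequality is clear, and the statement on rates follows from the displayed bounds and Theorem~\ref{ThRate}.

\medskip
\emph{Upper bound.} Let $f=\one_A\in\cF^\pm$. Call a dyadic cube \emph{cut} if it meets both $A$ and its complement. The $h$-neighbourhood of the boundary of a convex subset of the unit cube has volume $O(h)$ for bounded $h$. So at most $C2^{j(d-1)}$ cubes of side $2^{-j}$ are cut.

Let $u$ be the indicator of the union of all cubes of side $2^{-L}$ that meet $A$. Then $u\ge f$ and $\mu(u-f)\le C2^{-L}$. Decompose this union into maximal dyadic cubes. Unless such a cube is the whole unit cube, its parent is cut. Hence at most $C2^{j(d-1)}$ of the maximal cubes have side $2^{-j}$.

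Put $c_j=2^{j(d-1)/4}$. Let $\psi$ have one coordinate $c_j(\one_Q-\mu(Q))$ for each dyadic cube $Q$ of side $2^{-j}$, $0\le j\le L$. Let $w_f$ have the entry $1/c_j$ at the maximal cubes of side $2^{-j}$, and zero elsewhere. Then $\langle w_f,\psi\rangle=u-\mu u$, so that
\[
 f-\mu f-\langle w_f,\psi\rangle\le\mu(u-f)\le C2^{-L}.
\]
Since $d\ge2$, both $|w_f|^2$ and $\mu|\psi|^2$ are at most $C\sum_{j\le L}2^{j(d-1)/2}\le C'2^{L(d-1)/2}$. Therefore
\[
 \Gamma_\delta(\cF^\pm,\mu)\le C''\big(2^{-L}+\delta\,2^{L(d-1)/2}\big).
\]
It remains to choose $2^{-L}$ within a factor two of $\delta^{2/(d+1)}$.

\medskip
\emph{Lower bound.} We use a Fourier argument of the kind familiar from discrepancy theory, see \cite{BeckChen1987}. Take a smooth function $\chi$ supported in $(-1,1)$ with $\chi^{(d-1)}(0)<0$, scaled so that $\varphi=\chi^{(d)}$ satisfies $|\varphi|\le1$. Then
\[
 \int\varphi=0,\qquad\int_0^1\varphi>0,\qquad|\widehat\varphi(y)|^2\le C|y|^{d-1}\quad\text{for all }y\in\R,
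\]
where $\widehat\varphi$ is the Fourier transform.

Let $K=\sqrt d+1$ and let $\pi$ be the uniform law on $S^{d-1}\times[-K,K]$. For $0<h\le1$, give the pair $(X,(\theta,s))$ the density
\[
 1+\varphi\big((\theta^\top x-s)/h\big)
\]
with respect to $\mu\otimes\pi$. Integrating over $s$ shows that this is a probability density and that $X\sim\mu$.

Put $Tg(\theta,s)=\int\varphi((\theta^\top x-s)/h)\,g(x)\,d\mu(x)$. The pair $(\theta,s)$ has the $\pi$-density $1+T1$. Slabs of width $2h$ have measure at most $Ch$, so this density is at least $1/2$ for small $h$. For centered $g$ we have $\EE[g(X)\mid\theta,s]=Tg/(1+T1)$.

Extend $g$ by zero to $\R^d$. The Fourier transform of $s\mapsto Tg(\theta,s)$ at $y$ has modulus $h\,|\widehat\varphi(hy)|\,|\widehat g(y\theta)|$. Plancherel's identity and polar coordinates give
\[
 \Var\big(\EE[g(X)\mid\theta,s]\big)\le2\int(Tg)^2d\pi\le Ch^2\int_{\R^d}\frac{|\widehat\varphi(h|\xi|)|^2}{|\xi|^{d-1}}\,|\widehat g(\xi)|^2\,d\xi\le C'h^{d+1}\mu g^2 .
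\]
Thus $\rho(X,(\theta,s))\le\delta$ if $h=c_0\delta^{2/(d+1)}$ with $c_0$ small enough.

Let $f_{\theta,s}(x)=\one\{\theta^\top x\ge s\}$ and $G_\theta(s)=\mu f_{\theta,s}$. The functions $G_\theta$ are Lipschitz, uniformly in $\theta$. The constant term of the density contributes nothing to the bias. Substituting $s=\theta^\top x-ht$ in the other term and using $\int\varphi=0$, we obtain
\begin{align*}
 \EE\big[f_{\theta,s}(X)-G_\theta(s)\big]
 &=\frac{h}{2K}\iiint\varphi(t)\big[\one\{t\ge0\}-G_\theta(\theta^\top x-ht)\big]\,dt\,d\theta\,d\mu(x)\\
 &\ge\frac h{2K}\Big(\int_0^1\varphi-Ch\Big),
\end{align*}
where $d\theta$ is the uniform law on the sphere. For small $c_0$ this is at least $c_1h$ with $c_1>0$.

Finally, cut the compact parameter set into finitely many small pieces. On each piece replace $f_{\theta,s}$ by one rational half-space that is uniformly close to it in $L_1(\mu)$. The joint density is at most $2$, so the bias changes by an arbitrarily small amount. The maximal correlation does not increase. We obtain a selection with $\rho(X,\hf)\le\delta$ and bias at least $c_1h/2$, and Theorem~\ref{ThDual} completes the proof. \qed

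\end{document}
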